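# A Complexity Trichotomy for Finitely Axiomatized Theories of Deontic Action Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normative system often comes with principles about all actions at once, for instance, that whatever cannot clash with a prohibition is permitted. In Segerberg's semantics, such a principle is a first-order condition on a Boolean algebra with two ideals. We determine the cost of first-order reasoning under any finite set of such conditions. Fix a satisfiable first-order sentence about non-degenerate Boolean algebras with finitely many distinguished ideals. We prove that its set of first-order consequences is PSPACE-complete, or complete for alternating exponential time with polynomially many alternations, or TOWER-complete. Moreover, the case can be computed from the sentence. The last case occurs already for one ideal and no further axioms. This settles two problems listed by Compton and Henson in 1990, on Boolean algebras with distinguished ideals and on the lattice of closed subsets of the Cantor set. For atomless algebras of actions, closure under permission by default alone gives a TOWER-complete theory, while closure under both permission and prohibition by default gives a theory as easy as that of Boolean algebras.

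## 1 Introduction

Consider a delivery robot that is handed a list of permitted and forbidden actions. No such list is complete, so the designer adds general principles. One may say that an action is permitted if no way of performing it is forbidden. Another may say the same with the two notions exchanged. Before deployment, the designer wants to know what follows. Must there be a largest permitted action? Can an action stay unregulated however it is refined? Both the principles and the questions quantify over actions.

Segerberg's Deontic Action Logic [17] gives them a precise meaning. Actions form a Boolean algebra, and the permitted and the forbidden actions form two ideals. Castro, Cassano, Fervari and Areces [4] add default reasoning to this logic and represent extensions as pairs of ideals. They end by proposing to automate reasoning about conditions on ideals by means of first-order theories.

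Such reasoning is possible in principle, since Rabin [15] proved that the first-order theory of Boolean algebras with distinguished ideals is decidable. His procedure is not elementary, whereas the theory of plain Boolean algebras is decidable in alternating exponential time [12]. Compton and Henson [7] listed the complexity of the theory with ideals as an open problem, and we know of no earlier solution. Our designer needs more than a solution to that problem, because each choice of principles defines a different theory. In this paper we classify all of these theories.

### 1.1 Contributions

First, we prove a trichotomy (Theorem 20). Let $\sigma$ be a fixed satisfiable first-order sentence about non-degenerate Boolean algebras with finitely many ideals, and let $\mathrm{Th}(\sigma)$ be its set of first-order consequences. Then one of the following holds:

1. $\sigma$ has only finite models, and $\mathrm{Th}(\sigma)$ is PSPACE-complete.
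2. $\mathrm{Th}(\sigma)$ is complete for alternating exponential time with polynomially many alternations.
3. $\mathrm{Th}(\sigma)$ is TOWER-complete, and deciding it takes a tower of exponentials of linear height.

Thus $\mathrm{Th}(\sigma)$ is either in EXPSPACE or not elementary. The third case is caused by a configuration of three points in a Stone space, which we call a *fork*. We also show that the case can be computed from $\sigma$.

Second, we locate particular theories in this classification. The theory of Boolean algebras with $k$ ideals is TOWER-complete for every $k\ge1$, and so is the theory of the lattice of closed subsets of the Cantor set. These are the two problems from [7]. We then treat the closure principles that motivate [4].

### 1.2 Structure

Section 2 fixes notation and recalls three known results. Section 3 develops the upper and lower bounds and combines them into the trichotomy. Section 4 applies the results to examples. Section 5 discusses earlier work and open questions.

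## 2 Preliminaries

### 2.1 Boolean Algebras with Ideals

Throughout, $k\ge1$ is fixed.

**Definition 1.** An *I-algebra* is a non-degenerate Boolean algebra with ideals $I_1,\dots,I_k$, which need not be proper. Its first-order language has $\sqcup,\sqcap,\bar{\ },0,1$ and a unary predicate for each ideal. We write $\mathrm{Th}(\sigma)$ for the set of sentences true in all I-algebras that satisfy $\sigma$. A *deontic action algebra* [17, 4] is an I-algebra with two ideals $P$ and $F$ such that $P\cap F=\{0\}$.

We use Stone duality. A *space* is a compact, Hausdorff, zero-dimensional space $X$ with closed subsets $K_1,\dots,K_k$. It stands for the algebra of its clopen sets, where $x\in I_i$ iff $x\cap K_i=\emptyset$. Every I-algebra arises from a non-empty space, and only non-empty spaces count as models. Clopen subsets of spaces are spaces, and so are disjoint sums $X\sqcup Y$. We write $\mathrm{cl}$ for topological closure.

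### 2.2 Complexity in Brief

The length $|\varphi|$ of a formula is its number of symbols. Variables are numbered consecutively, and each counts as one symbol. The primitive connectives are $\neg,\vee,\wedge$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. The class TOWER consists of the problems decidable in time $\mathrm{tow}(e(n))$ for some elementary function $e$. Completeness for it refers to elementary reductions [16]. The class $\mathrm{AEXP}_{\mathrm{pol}}$ consists of the problems decidable by alternating machines in exponential time with polynomially many alternations. It is contained in EXPSPACE, and completeness for it refers to polynomial-time reductions.

**Property 2** (Kozen [12])**.** If a class of Boolean algebras has an infinite member, then its first-order theory is $\mathrm{AEXP}_{\mathrm{pol}}$-hard.

Kozen states this for time $2^{O(n)}$ and $n$ alternations, and our form follows by padding. The next property is the usual encoding of computations in the proof of Trakhtenbrot's theorem; see [3, 7].

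**Property 3.** Let $M$ be a deterministic Turing machine that always halts. From an input $w$, one can compute in polynomial time a sentence $\varphi_w$ about simple graphs, of length $O(|w|+1)$, with the following properties. If $M$ accepts $w$ in $T$ steps, then $\varphi_w$ has a model of size polynomial in $T+|w|$. If $M$ rejects $w$, then $\varphi_w$ has no model.

Finally, we recall the standard way of abbreviating repeated subformulas; see [9].

**Property 4.** Let $\psi$ be a formula with an extra binary relation symbol $R$, and let $\rho(u,v,e)$ express $e=1\leftrightarrow R(u,v)$. Then $\psi$ is equivalent to a formula without $R$ of length $|\rho|+O(|\psi|)$.

*Proof.* Write $\psi$ in prenex form $Q\vec z\,\psi_0(R(s_1,t_1),\dots,R(s_m,t_m))$, and take
$$Q\vec z\;\exists e_1\dots e_m\Big(\psi_0(e_1=1,\dots,e_m=1)\wedge\forall u\,v\,e\,\big(\textstyle\bigvee_i(u=s_i\wedge v=t_i\wedge e=e_i)\to\rho(u,v,e)\big)\Big).\quad\square$$

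## 3 First-Order Theories of Algebras with Ideals

We first attach to the points of a space finite invariants that determine its first-order properties. We then show that the complexity of $\mathrm{Th}(\sigma)$ depends on how fast the number of these invariants grows in models of $\sigma$.

### 3.1 Types of Points

For a subset $C$ of a space, let $C^{\mathsf a}$ be the set of points isolated in $C$, and let $C^{\mathsf b}=C\setminus\mathrm{cl}(C^{\mathsf a})$. These two sets are disjoint and relatively open in $C$. Their union is dense in $C$, and $C^{\mathsf b}$ has no isolated points. We call $\mathsf a$ and $\mathsf b$ *flags*.

**Definition 5.** We define the *$n$-type* $\tau_n(p)$ of a point $p\in X$ by recursion. The $0$-type, or *colour*, is $\tau_0(p)=\{i: p\in K_i\}$. The *cell* of an $n$-type $t$ is $X_t=\{q:\tau_n(q)=t\}$, and
$$\tau_{n+1}(p)=\tau_n(p)\cup\{(t,f): t\text{ is an $n$-type},\ f\text{ is a flag},\ p\in\mathrm{cl}(X_t^f)\}.$$
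The pairs $(t,f)$ are called *tags*. The *level* $n$ is regarded as part of a type. We say that $X$ *realizes* $t$ if $X_t\neq\emptyset$, and that $p$ *sees* $t$ if $p\in\mathrm{cl}(X_t)$. For $m\ge n$, the type $\tau_m(p)$ *refines* $\tau_n(p)$.

We recover $\tau_n(p)$ from $\tau_m(p)$ by deleting the tags of level at least $n$. Hence inclusion between types passes to lower levels, and incomparability passes to higher levels. The number $N_n$ of $n$-types is at most $2^{k+2(N_0+\dots+N_{n-1})}$, so $N_n\le\mathrm{tow}(O(n+1))$.

**Property 6.** Let $p$ be a point of $X$.

1. The types of $p$ are the same in every clopen subspace containing $p$.
2. Every point $q$ close enough to $p$ satisfies $\tau_n(q)\subseteq\tau_n(p)$.
3. The point $p$ sees an $n$-type $t$ iff $\tau_{n+1}(p)$ contains a tag $(t,f)$. Small neighbourhoods of $p$ realize exactly the $n$-types that $p$ sees. If $p$ sees $t\ne\tau_n(p)$, then $t\subsetneq\tau_n(p)$, and every neighbourhood of $p$ contains infinitely many points of $X_t$.
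4. From $t$ and $h$, one can compute a formula which says, in every space, that $x$ contains at least $h$ points of $X_t$.

*Proof.* Items 1–3 hold because the definition is local, there are finitely many tags at each level, and each tag denotes a closed set.

For item 4, call $C$ definable if "$x$ meets $C$" is first-order definable. Then $C$ is definable iff $\mathrm{cl}(C)$ is. Let $K$ and $L$ be closed and definable. A clopen set misses $K\cap L$ iff it is the union of one that misses $K$ and one that misses $L$. It meets $K\setminus L$ iff some clopen subset meets $K$ and misses $L$. So Boolean combinations of closed definable sets are definable.

For such a combination $C$, a clopen set contains at least $h$ points of $C$ iff it has $h$ disjoint clopen subsets meeting $C$. It meets $C^{\mathsf a}$ iff some clopen subset contains exactly one point of $C$. Hence $\mathrm{cl}(C^{\mathsf a})$ and $\mathrm{cl}(C^{\mathsf b})$ are definable, and the claim follows by induction on the level. $\square$

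Two cardinals *agree up to $h$* if they are equal or both at least $h$. We write $X\sim_rY$ if $|X_t|$ and $|Y_t|$ agree up to $2^r$ for every $2r$-type $t$. Note that $\sim_{r+1}$ implies $\sim_r$.

**Lemma 7.** Let $X=X^1\sqcup\dots\sqcup X^d$ and $Y=Y^1\sqcup\dots\sqcup Y^d$, with $X^i\sim_rY^i$ for all $i$. Then the tuples $(X^i)_i$ in $X$ and $(Y^i)_i$ in $Y$ satisfy the same formulas of quantifier rank at most $r$.

*Proof.* Atomic formulas depend only on the colours realized in each piece. By the usual back-and-forth induction, it suffices to prove the following. If $X\sim_{r+1}Y$ and $X=X^1\sqcup X^2$, then $Y=Y^1\sqcup Y^2$ for some $Y^i\sim_rX^i$. Put $n=2r$ and $h=2^r$.

Call a point *lonely* if it is isolated in its cell of level $n$. Let $s$ be an $(n+1)$-type refining the $n$-type $t$. Let $G_s$ be the set of points of $X_s\cap\mathrm{cl}(X_s^{\mathsf a})$ that see no other $(n+1)$-type refining $t$. Membership in $G_s$ is determined by the $(n+2)$-type. Near a point of $G_s$, the cells $X_s$ and $X_t$ coincide. Hence the lonely points of type $s$ form a dense subset of $G_s$, and their number agrees with $|G_s|$ up to any finite bound. So in $X$ and $Y$, the numbers of lonely points of type $s$ agree up to $2h$. The same is true of the numbers of all points of type $s$.

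Call $X^i_t$ *scarce* if it has fewer than $h$ points. In that case all its points are lonely. Form a finite set $E$ by choosing $\min(h,|X^i_t|)$ points from each $X^i_t$. It has at most $2h$ points of each $(n+1)$-type. So there is an injection $\iota:E\to Y$ that preserves $(n+1)$-types and sends lonely points to lonely points.

We give each $q\in Y$ a *partner* in $X$ with the same $(n+1)$-type $s$. The partner of $\iota(p)$ is $p$. If $q\notin\iota(E)$, we choose a partner that does not lie in a scarce set. There is one: otherwise $X_s\subseteq E$ and $|X_s|<2h$, so $\iota$ would map $X_s$ onto $Y_s$.

Choose a clopen neighbourhood $V_q$ of each $q$ such that:

- $V_q$ realizes only $n$-types seen by $q$;
- $V_q$ contains no point of $\iota(E)\setminus\{q\}$;
- if $q$ is lonely, then $V_q$ contains no other point of its $n$-type.

By compactness, $Y$ is partitioned by finitely many clopen sets $W_q\subseteq V_q$. Let $Y^i$ be the union of the $W_q$ for which the partner of $q$ lies in $X^i$. Then $\iota(E\cap X^i)\subseteq Y^i$, so $|Y^i_t|\ge\min(h,|X^i_t|)$.

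Now let $X^i_t$ be scarce, and suppose that a piece $W_q$ of $Y^i$ contains a point of type $t$. Then $q$ sees $t$, and so does its partner $p\in X^i$. Since $X_t^i$ is finite, $p\in X^i_t$. Hence $q=\iota(p)$ is lonely, and the point in question is $q$. Thus $|Y^i_t|=|X^i_t|$. $\square$

### 3.2 Limits and Diagrams

We build spaces by letting copies of a given space accumulate at a point or at a Cantor set.

**Definition 8.** Let $Y$ be a space, possibly empty, let $c$ be a colour containing all colours in $Y$, and let $f$ be a flag. The *core* $Z$ is a point if $f=\mathsf a$, and a Cantor set if $f=\mathsf b$. Fix a sequence $(z_m)$ that visits every non-empty open subset of $Z$ infinitely often. The space $L_f(c,Y)$ consists of $Z$, coloured $c$, and of clopen copies $\{m\}\times Y$ for $m\in\mathbb N$. The basic neighbourhoods of core points are the sets
$$V\cup\bigcup\{\{m\}\times Y: m\ge m_0,\ z_m\in V\},\qquad V\text{ clopen in }Z.$$
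Let $T_n(Y)$ be the union of the $n$-types realized in $Y$. We abbreviate $L_f(T_0(Y),Y)$ to $L_f(Y)$.

This is a space, and every neighbourhood of a core point contains infinitely many copies of $Y$.

**Lemma 9.** All core points of $L_f(c,Y)$ have the same types $\theta_n$. We have $\theta_0=c$ and
$$\theta_{n+1}=\theta_n\cup T_{n+1}(Y)\cup\begin{cases}\emptyset&\text{if $Y$ realizes }\theta_n,\\ \{(\theta_n,f)\}&\text{otherwise.}\end{cases}$$
In particular, $\theta_n\supseteq T_n(Y)$. If $c=T_0(Y)$ and $Y$ has a largest $n$-type, then $\theta_i=T_i(Y)$ for all $i\le n+1$.

*Proof.* We use induction on $n$. Write $L$ for the space, and let $u$ be an $n$-type and $g$ a flag. A core point lies in the closure of $L^g_u\setminus Z$ iff $Y^g_u\ne\emptyset$, that is, iff $(u,g)\in T_{n+1}(Y)$.

The set $L_u^g$ can meet $Z$ only if $u=\theta_n$. If $Y$ realizes $\theta_n$, then the points outside $Z$ are dense in $L_u$, and hence in its relatively open subset $L_u^g$. So no further tag arises. Otherwise $L_u=Z$, which contributes exactly the tag $(\theta_n,f)$.

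For the last claim, a point with the largest $n$-type realizes $T_i(Y)$ for every $i\le n$. $\square$

**Definition 10.** A *diagram* is a finite acyclic directed graph in which each node $w$ has a flag $f_w$ and a colour $c_w$ containing the colours of its children. Define
$$Z_w=L_{f_w}\Big(c_w,\bigsqcup_{v\text{ a child of }w}Z_v\Big).$$
For a map $\mu$ from nodes to $\mathbb N$, let $Z(\mu)$ be the sum of $\mu(w)$ copies of each $Z_w$.

Each point of $Z(\mu)$ is a core point of a clopen copy of some $Z_w$, and we call it a *$w$-point*. All $w$-points have the same types. So a diagram with $N$ nodes gives spaces that realize at most $N$ types at every level.

**Lemma 11.** Suppose that $X$ realizes exactly $N$ types of level $n$, and let $h\ge1$. There are a diagram with $N$ nodes and a map $\mu\le h$ such that $|Z(\mu)_t|$ and $|X_t|$ agree up to $h$ for every $n$-type $t$.

*Proof.* The nodes are the $n$-types realized in $X$. For each of them, choose $p_t\in X_t$ with $\tau_{n+1}(p_t)$ minimal under inclusion. By Property 6(2), $\tau_{n+1}$ is constant on $X_t$ near $p_t$. A point of $X_t^f$ carries the tag $(t,f)$ and not the opposite one, and such points are dense in $X_t$. So $p_t$ carries exactly one tag of the form $(t,f)$, and we put $f_t=f$.

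The colour of the node $t$ is that of $p_t$. Its children are the $n$-types other than $t$ that $p_t$ sees. They are proper subsets of $t$, so the graph is acyclic.

We show by induction on $t$ that the core of $Z_t$ has $n$-type $t$. Put $p=p_t$, and let $Y$ be the sum of the spaces $Z_{t'}$ over the children $t'$ of $t$. By induction, the $n$-types realized in $Y$ are the proper descendants of $t$.

We prove $\theta_j=\tau_j(p)$ for $j\le n$, the case $j=0$ being clear. Suppose that $\theta_j=\tau_j(p)=u$ with $j<n$. Certainly $T_{j+1}(Y)\subseteq\tau_{j+1}(p)$. Moreover, for any $j$-type $v$,
$$\text{if }p\in\mathrm{cl}(X^g_v\setminus X_t),\text{ then }(v,g)\in T_{j+1}(Y),\tag{1}$$
because the points of $X_v^g\setminus X_t$ near $p$ carry this tag and their $n$-types are children of $t$. This accounts for all tags $(v,g)$ of $p$ with $v\ne u$. For $v=u$ there are two cases.

- *Some child $t'$ refines $u$.* Then $Y$ realizes $u$. Every point of $X_t$ near $p$ sees $t'$, so $X_u\setminus X_t$ is dense in $X_u$ near $p$. As $X_u^g$ is relatively open in $X_u$, (1) also accounts for the tags $(u,g)$ of $p$.
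- *No child refines $u$.* Then no proper descendant does, since a type between a descendant refining $u$ and $t$ also refines $u$. So $Y$ does not realize $u$. Near $p$ we have $X_u=X_t$, so the only tag $(u,g)$ of $p$ is $(u,f_t)$.

In both cases Lemma 9 gives $\theta_{j+1}=\tau_{j+1}(p)$.

Finally, put $\mu(t)=\min(h,|X_t|)$. If $X_t$ is infinite, then $Z(\mu)$ has at least $h$ points of type $t$. If $X_t$ is finite, then $f_t=\mathsf a$, and by Property 6(3) $t$ is not a child of any node. So $Z(\mu)$ has exactly $\mu(t)$ points of type $t$. $\square$

**Lemma 12.** Given a diagram with $N$ nodes, a map $\mu\le2^r$, and a sentence $\varphi$ of quantifier rank at most $r$, an alternating machine can decide whether $Z(\mu)\models\varphi$ in time polynomial in $N$, $|\varphi|$ and $2^r$, with $O(|\varphi|)$ alternations.

*Proof.* The *census* of a clopen subset $V$ of some $Z(\nu)$ maps each node $w$ to the number of $w$-points in $V$, truncated at $2^r$. Spaces with the same census are $\sim_r$-equivalent.

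The census of $Z(\nu)$ is computable in polynomial time. There are infinitely many $w$-points if $\nu(v)>0$ for a proper ancestor $v$ of $w$, or if $\nu(w)>0$ and $f_w=\mathsf b$. Otherwise there are exactly $\nu(w)$.

If $V$ has census $\nu$, then so does $Z(\nu)$. This is clear at nodes with $\nu(w)=2^r$. If $\nu(w)<2^r$, then $V$ has no $v$-point for any proper ancestor $v$ of $w$, and it has no $w$-point if $f_w=\mathsf b$. So $Z(\nu)$ has exactly $\nu(w)$ $w$-points.

The machine evaluates $\varphi$ recursively. The variables quantified so far cut the space into at most $2^r$ pieces, and the machine represents each piece by a space $Z(\nu)$ with $\nu\le2^r$. At a quantifier it chooses, existentially or universally, a pair $\nu^1,\nu^2\le2^r$ for each piece, such that $Z(\nu^1)\sqcup Z(\nu^2)$ and $Z(\nu)$ have the same census. Atomic formulas are decided from the colours in the pieces.

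Every actual splitting of the pieces is represented by such a choice, up to $\sim_r$. Conversely, every such choice is an actual splitting of $\sim_r$-equivalent pieces. So the procedure is correct by Lemma 7. $\square$

**Theorem 13.**

1. Satisfiability of a sentence $\varphi$ in I-algebras is decidable in time $\mathrm{tow}(O(|\varphi|))$.
2. Suppose that there is $d$ such that, for all $n$, every model of $\sigma$ realizes at most $d(n+1)$ types of level $n$. Then $\mathrm{Th}(\sigma)\in\mathrm{AEXP}_{\mathrm{pol}}$.

*Proof.* Suppose that a sentence of rank $r$ has a model realizing $N$ types of level $2r$. By Lemmas 7 and 11, it has a model $Z(\mu)$ with $N$ nodes and $0\neq\mu\le2^r$. For item 1, try all diagrams and maps with $N\le N_{2r}$, using Lemma 12. For item 2, apply this to $\sigma\wedge\neg\varphi$. Now $N=O(|\varphi|)$, so the machine can choose the diagram and $\mu$ universally and check $\sigma\to\varphi$. $\square$

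### 3.3 Forks and the Lower Bound

Let $p_1,p_2,p_3$ be points whose $n$-types $s_1,s_2,s_3$ are pairwise incomparable. Let $Y_i$ be a clopen neighbourhood of $p_i$ in which all $n$-types are contained in $s_i$. Call a space *generated* if it is obtained from copies of $Y_1,Y_2,Y_3$ by finitely many sums and applications of $L_{\mathsf a}$.

**Theorem 14.** Let $\mathcal C$ be a class of non-empty spaces such that every generated space is isomorphic to a clopen subspace of a member of $\mathcal C$. Then the first-order theory of $\mathcal C$ is TOWER-hard. For some $\varepsilon>0$, it is not decidable in time $O(\mathrm{tow}(\lfloor\varepsilon|\varphi|\rfloor))$.

*Proof.* **The spaces.** Let $H_0=\{1,2,3\}$, and let $H_{j+1}$ consist of the subsets of $H_j$ with at least two elements. Since $2^h-h-1\ge2^{h-2}+2$ for $h\ge3$, induction gives $|H_j|\ge\mathrm{tow}(j)+2$. For $A\in H_{j+1}$, put
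$$Y_A=L_{\mathsf a}\Big(\bigsqcup_{B\in A}Y_B\Big).$$

Work in a finite sum of such spaces. For $A\in H_j$ with $j\ge1$, the core point of a copy of $Y_A$ has *height* $j$ and *label* $A$. A point of type $s_i$ in a copy of $Y_i$ has height $0$ and label $i$. Other points have no height.

The points of height $0$ and label $i$ are exactly the points of $n$-type $s_i$. Indeed, $s_i$ is not realized in $Y_{i'}$ for $i'\ne i$, and the $n$-type of a point of positive height contains two of $s_1,s_2,s_3$.

Let $\lambda_j(x)$ be the set of labels of the points of height $j$ in $x$. The construction gives three facts.

- **(F1)** A point of height $j$ and label $A$ has arbitrarily small clopen neighbourhoods $z$ with $\lambda_j(z)=\{A\}$.
- **(F2)** If $p$ has height $j+1$ and label $A$, then $\lambda_j(z)\supseteq A$ for every clopen neighbourhood $z$ of $p$. If $z$ lies inside the copy of $Y_A$ with core $p$, then $\lambda_j(z)=A$, and $p$ is the only point of height greater than $j$ in $z$.
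- **(F3)** If $x$ has no point of height $j+1$, then it has none of greater height. In that case, the points of $x$ with height $j$ and any given label form a closed set.

For (F3) with $j=0$, note that $s_i$ is the largest $n$-type in $Y_i$, so its cell is closed in $Y_i$.

**The formulas.** We define $E_j(x,y)$ so that it expresses $\lambda_j(x)\cap\lambda_j(y)\ne\emptyset$. The formula $E_0$ says that $x$ and $y$ both meet one of the three cells of the $s_i$; it exists by Property 6(4). Given $E_j$, put
$$\begin{aligned}
\mathrm{Sub}_j(x,y)&:\ \forall z\,(E_j(z,x)\to E_j(z,y)),\\
\mathrm{One}_j(x)&:\ E_j(x,x)\wedge\forall z\,(E_j(z,x)\to\mathrm{Sub}_j(x,z)),\\
\mathrm{High}_j(x)&:\ \exists y\,\big(\mathrm{One}_j(y)\wedge\forall z\,(\mathrm{Sub}_j(x\sqcap z,y)\to E_j(x\sqcap\bar z,y))\big),\\
\mathrm{Good}_j(x)&:\ \mathrm{High}_j(x)\wedge\forall z\le x\,(\mathrm{High}_j(z)\to\mathrm{Sub}_j(x,z)),\\
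E_{j+1}(x,y)&:\ \exists x'\le x\ \exists y'\le y\,\big(\mathrm{Good}_j(x')\wedge\mathrm{Good}_j(y')\wedge\mathrm{Sub}_j(x',y')\wedge\mathrm{Sub}_j(y',x')\big).
\end{aligned}$$
By (F1), $\mathrm{Sub}_j(x,y)$ means $\lambda_j(x)\subseteq\lambda_j(y)$, and $\mathrm{One}_j(x)$ means $|\lambda_j(x)|=1$.

We claim that $\mathrm{High}_j(x)$ holds iff $x$ contains a point of height $j+1$. Suppose that $p\in x$ is such a point, with label $A$. Choose $y$ with $\lambda_j(y)=\{B\}$ for some $B\in A$. If $\lambda_j(x\sqcap z)\subseteq\{B\}$, then $p\notin z$, because $|A|\ge2$. So $B\in\lambda_j(x\sqcap\bar z)$, as required. Conversely, suppose that $x$ has no such point, and let $\lambda_j(y)=\{B\}$. By (F3), some clopen $z$ contains the points of $x$ with height $j$ and label $B$, and misses the other points of $x$ with height $j$. This $z$ refutes the implication.

By (F2), if $\mathrm{Good}_j(x)$ holds, then $x$ contains a point of height $j+1$ with label $\lambda_j(x)$. Also, every point of height $j+1$ has arbitrarily small neighbourhoods satisfying $\mathrm{Good}_j$, and on them $\lambda_j$ gives its label. Hence $E_{j+1}$ has the intended meaning.

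The passage from $E_j$ to $E_{j+1}$ is given by one fixed formula. Applying Property 4 at each step, we express $e=1\leftrightarrow E_j(u,v)$ by a formula of length $O(j+1)$.

**The reduction.** A graph $G$ with at most $\mathrm{tow}(j)$ vertices may be taken to have its vertices in $H_j$, and hence its edges in $H_{j+1}$. Let $Y_G$ be the sum of the spaces $Y_A$ over all vertices and edges $A$. We interpret $G$ in $Y_G$ as follows. Vertices are represented by the elements satisfying $\mathrm{One}_j$, equality is $E_j$, and adjacency is
$$\neg E_j(x,y)\wedge\exists z\,(\mathrm{Good}_j(z)\wedge E_j(x,z)\wedge E_j(y,z)).$$

For a graph sentence $\varphi$, let $\varphi^j$ say that these formulas define a non-empty simple graph, modulo an equivalence relation compatible with adjacency, and that this graph satisfies $\varphi$. By Property 4, we may assume $|\varphi^j|=O(|\varphi|+j)$. Let $\chi$ say that some non-zero element, regarded as a space, satisfies $\varphi^j$. It has the same order of length.

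If $\varphi$ has no model, then $\chi$ is false in every space. If $\varphi$ has a model of size at most $\mathrm{tow}(j)$, then $\chi$ is true in some member of $\mathcal C$.

Now let $M$ run in time $\mathrm{tow}(e(|w|))$. Take $\varphi=\varphi_w$ from Property 3 and $j=e(|w|)+|w|+O(1)$. Then $M$ rejects $w$ iff $\neg\chi$ belongs to the theory of $\mathcal C$. This proves TOWER-hardness. For $e(|w|)=|w|+2$, the sentence $\chi$ has length $O(|w|)$, so the last claim follows from the time hierarchy theorem. $\square$

To apply this theorem to a given axiom, we must keep the generated spaces within its reach.

**Definition 15.** An *$\ell$-class* is the class of all spaces whose $\ell$-types lie in some fixed set. A *fork* in an $\ell$-class $\mathcal K$ consists of three points of members of $\mathcal K$ such that:

1. their $\ell$-types form a chain under inclusion, with repetitions allowed;
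2. for some $n$, their $n$-types are pairwise incomparable.

An $\ell$-class is closed under sums and clopen subspaces. By Lemma 9, it contains $L_f(Y)$ whenever it contains $Y$ and $Y$ has a largest $\ell$-type.

**Property 16.** The spaces generated from a fork in $\mathcal K$ belong to $\mathcal K$.

*Proof.* Necessarily $n>\ell$. By induction, every generated space lies in $\mathcal K$ and has a largest $\ell$-type, which is that of one of the three points. Sums preserve this because the three $\ell$-types form a chain, and $L_{\mathsf a}$ preserves it by Lemma 9. $\square$

### 3.4 Classes without Forks

We now show that without a fork, the number of types grows at most linearly.

**Definition 17.** A space $X$ is *$n$-regular* if every $n$-type $u$ satisfies one of the following:

1. $\tau_{n+1}$ is constant on $X_u$;
2. $X_u$ is closed, and the $(n+1)$-types of its points differ only in the tags $(u,\mathsf a)$ and $(u,\mathsf b)$.

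Whether $X$ is $n$-regular depends only on the set of $(n+1)$-types that it realizes. Hence regularity is first-order expressible.

**Lemma 18.** An $n$-regular space realizes at most $(2j+1)N_n$ types of level $n+j$.

*Proof.* Call a cell of level $n$ *active* if $\tau_{n+1}$ is not constant on it. An active cell $C$ is closed, and the cells of level $n+1$ inside it are the non-empty sets among
$$A=C\setminus\mathrm{cl}(C^{\mathsf b}),\qquad B=C^{\mathsf b},\qquad D=\mathrm{cl}(C^{\mathsf a})\cap\mathrm{cl}(C^{\mathsf b}).$$
Here $A^{\mathsf a}=C^{\mathsf a}$, $B^{\mathsf b}=C^{\mathsf b}$, and $A^{\mathsf b}=B^{\mathsf a}=\emptyset$. The set $D$ is closed. An inactive cell is itself a cell of level $n+1$.

Let $s$ be an $(n+1)$-type. It follows that $\mathrm{cl}(X_s^f)$ is a union of cells of level $n+1$, unless $X_s$ is one of the sets $D$. In that case $\mathrm{cl}(X_s^f)\subseteq D$.

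So the space is $(n+1)$-regular, and only the sets $D$ can be active at level $n+1$. The number of active cells therefore never increases, and each of them contributes at most two additional cells per level. $\square$

**Lemma 19.** If an $\ell$-class $\mathcal K$ has no fork, then there is $n\ge\ell$ such that all its members are $n$-regular.

*Proof.* All points and types in this proof are those of members of $\mathcal K$. Write $q\preceq p$ if $\tau_n(q)\subseteq\tau_n(p)$ for all $n$. In that case $p$ sees every type of $q$, by Property 6(3). Three pairwise $\preceq$-incomparable points whose $\ell$-types form a chain are a fork. We say that a type *splits* if two points of that type have different types at some higher level.

**Step 1: a type that splits has a ladder.** Let $t$ be a type of level $n\ge\ell$ that splits. We construct $m>n$ and, for every $j\ge m$, two points $p_j^{\mathsf a},p_j^{\mathsf b}$ with a common $j$-type $u_j$ refining $t$, such that:

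- **(L1)** $\tau_{j+1}(p^f_j)=w_j\cup\{(u_j,f)\}$, where $w_j$ contains no tag of the form $(u_j,g)$, and $u_{j+1}$ is the union of these two types;
- **(L2)** the only $(j+1)$-type refining $u_j$ that $p_j^f$ sees is its own.

Let $i\ge n$ be least such that two points $p,q$ of type $t$ have different $(i+1)$-types. They have a common $i$-type $s$. We may assume that a tag $(v,g)$ of level $i$ belongs to $\tau_{i+1}(p)$ but not to $\tau_{i+1}(q)$. Then $v\subseteq s$. Choose a point $o\in X_v^g$, where $X$ is the space of $p$.

If a point near $o$ has $i$-type $s$, then $s\subseteq v$, so $s=v$. That point then lies in $X_v^g$ and carries $(v,g)$. Hence $o$ does not see $\tau_{i+1}(q)$. On the other hand, $o$ carries $(v,g)$ and $q$ does not. So $o$ and $q$ have incomparable $(i+2)$-types, while $\tau_n(o)\subseteq t$.

Let $Y$ be the sum of small clopen neighbourhoods of $o$ and $q$. Then $t$ is the largest $n$-type of $Y$, and $Y$ has no largest $(i+2)$-type. Let $m$ be the least level at which $Y$ has no largest type, and put $Y_m=Y$.

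Suppose that $Y_j\in\mathcal K$ has a largest $(j-1)$-type, which refines $t$, but no largest $j$-type. Let $p_j^f$ be a core point of $L_f(Y_j)$, which belongs to $\mathcal K$. By Lemma 9, its $j$-type is $u_j=T_j(Y_j)$. This type is not realized in $Y_j$, which gives (L2). Its $(j+1)$-type is $w_j\cup\{(u_j,f)\}$, where $w_j=T_{j+1}(Y_j)$. Put
$$Y_{j+1}=L_{\mathsf a}(Y_j)\sqcup L_{\mathsf b}(Y_j).$$
This space has largest $j$-type $u_j$ and no largest $(j+1)$-type. Moreover, $T_{j+1}(Y_{j+1})$ is the union required in (L1). So the construction continues.

By (L1), $p_j^{\mathsf a}$ and $p_j^{\mathsf b}$ are incomparable, and any two points of the ladder have different types at all sufficiently high levels.

**Step 2: a type of level $n\ge\ell$ that splits is maximal among the $n$-types.** Suppose that $t$ splits and $t\subsetneq t'$. Apply Lemma 11 to a member of $\mathcal K$ realizing $t'$. The resulting space realizes the same $n$-types, so it lies in $\mathcal K$. It contains a point $q$ of type $t'$, and for some $N$ it realizes at most $N$ types at every level.

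Hence at most $N$ points of the ladder for $t$ are $\preceq q$. Choose $j$ such that neither $p_j^{\mathsf a}$ nor $p_j^{\mathsf b}$ is among them. Since $t'\not\subseteq t$, the point $q$ is not below either of them. So $q,p_j^{\mathsf a},p_j^{\mathsf b}$ form a fork, a contradiction.

**Step 3: regularity.** Fix a ladder for each $\ell$-type $t$ that splits. For $j\ge m$, we claim that $u_j$ is the largest $j$-type refining $t$. Let $q$ be any point of type $t$, and let $Y$ be the sum of small clopen neighbourhoods of $q$ and $p_j^{\mathsf a}$. Then $L_{\mathsf a}(Y)\in\mathcal K$, and the $j$-type of its core contains $\tau_j(q)\cup u_j$. Since $u_j$ splits, it is maximal by Step 2. So $\tau_j(q)\subseteq u_j$.

Choose $n\ge\ell$ at least as large as the starting levels of these finitely many ladders. An $n$-type that does not split satisfies the first alternative of Definition 17. Let $u$ be an $n$-type that splits. The $\ell$-type $t$ that it refines also splits. By Step 2, $u$ is maximal, so it is the type $u_n$ of the ladder for $t$. By maximality and Property 6(2), its cell is closed in every member of $\mathcal K$.

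Let $q$ have type $u_n$, and put $\gamma=\tau_{n+1}(q)$. Then
$$\gamma\subseteq u_{n+1}=w_n\cup\{(u_n,\mathsf a),(u_n,\mathsf b)\}.$$
It remains to show that $w_n\subseteq\gamma$. This is clear if $\gamma$ is the $(n+1)$-type of $p_n^{\mathsf a}$ or $p_n^{\mathsf b}$. Otherwise, by (L2), neither point sees $\gamma$, so $q$ is not below either of them. As there is no fork, one of them is below $q$. Again $w_n\subseteq\gamma$. $\square$

### 3.5 The Trichotomy

Let $\sigma$ have quantifier rank $r$, and put $\ell=2r$. For a model $X$ of $\sigma$, let $S(X)$ be the set of $\ell$-types with at least $2^r$ points in $X$. Let $\mathcal K_X$ be the $\ell$-class given by $S(X)$. Only finitely many classes arise in this way. For $Y\in\mathcal K_X$ we have $X\sqcup Y\sim_rX$, so
$$X\sqcup Y\models\sigma\quad\text{for all }Y\in\mathcal K_X.\tag{2}$$

**Theorem 20.** Let $\sigma$ be a sentence that is satisfiable in I-algebras. Exactly one of the following holds, and the case can be computed from $\sigma$.

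1. $\sigma$ has no infinite model. Then $\mathrm{Th}(\sigma)$ is PSPACE-complete.
2. $\sigma$ has an infinite model, and no class $\mathcal K_X$ has a fork. Then $\mathrm{Th}(\sigma)$ is $\mathrm{AEXP}_{\mathrm{pol}}$-complete.
3. Some class $\mathcal K_X$ has a fork. Then $\mathrm{Th}(\sigma)$ is TOWER-complete. It is decidable in time $\mathrm{tow}(O(|\varphi|))$, but for some $\varepsilon>0$ not in time $O(\mathrm{tow}(\lfloor\varepsilon|\varphi|\rfloor))$.

*Proof.* The sentence $\sigma$ has an infinite model iff $S(X)\neq\emptyset$ for some model $X$. One direction is the pigeonhole principle. For the other, suppose that $X$ is finite and $S(X)\neq\emptyset$. By (2), we can add arbitrarily many copies of one of its points, and compactness gives an infinite model. In particular, the three cases are exclusive and exhaustive.

In case 1, compactness shows that there are only finitely many models up to isomorphism. Direct evaluation takes polynomial space. Since $0\neq1$, quantified Boolean formulas reduce to the theory.

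In case 3, the upper bound is Theorem 13(1). The lower bound follows from Theorem 14, Property 16 and (2).

In case 2, the lower bound is Property 2. For the upper bound, let $X$ be a model and $j$ a level. The points whose $\ell$-type is outside $S(X)$ form a set of size at most $2^rN_\ell$. From the remaining points, choose one representative of each $j$-type, and take a clopen set containing the representatives and avoiding that finite set. This clopen set belongs to $\mathcal K_X$. By Lemmas 19 and 18, it realizes $O(j+1)$ types of level $j$, with a constant depending only on $\sigma$. The same bound then holds for $X$, and Theorem 13(2) applies.

It remains to compute the case. By Property 6(4) and Theorem 13(1), we can list the sets $S(X)$ that occur. This identifies case 1. For each listed set and each $n\ge\ell$, we can likewise decide:

- whether the class has a fork at level $n$, since the three points may be placed in one sum;
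- whether all members of the class are $n$-regular.

By Lemma 19, one of the two tests succeeds for some $n$. If we find a fork, we are in case 3. If all classes are found regular, then the preceding paragraph gives $\mathrm{Th}(\sigma)\in\mathrm{AEXP}_{\mathrm{pol}}$, which excludes case 3. $\square$

## 4 Illustrating Examples

We begin with a single ideal and no further axioms.

**Corollary 21.** The first-order theories of the following are TOWER-complete:

1. Boolean algebras with $k$ ideals, for each $k\ge1$;
2. deontic action algebras;
3. the free Boolean algebra on countably infinitely many generators, with an arbitrary ideal;
4. the lattice of closed subsets of the Cantor set.

*Proof.* Let $k=1$, and let $C$ be a Cantor set of colour $\emptyset$. Put $c=\{1\}$. Let $p_1$ and $p_2$ be core points of $Y_1=L_{\mathsf a}(c,C)$ and $Y_2=L_{\mathsf b}(c,C)$. Let $p_3$ be a point of a Cantor set $Y_3$ of colour $c$.

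The point $p_1$ carries the tag $(c,\mathsf a)$ and not $(c,\mathsf b)$, while $p_2$ and $p_3$ do the opposite. The point $p_2$ carries $(\emptyset,\mathsf b)$, and $p_3$ does not. Finally, $p_2$ does not see $\tau_1(p_3)$. So the three $2$-types are pairwise incomparable.

Every generated space is metrizable and has no isolated points, so it is a Cantor set. By Theorem 14, any class that contains the Cantor set with each of its closed subsets has a TOWER-hard theory. This gives hardness in items 1–3, where we take all further ideals to be $\{0\}$. The upper bounds follow from Theorem 13(1). For item 3, note that the theory is that of atomless I-algebras, by Löwenheim–Skolem.

In item 4, the clopen sets are the complemented elements of the lattice, and $K_1$ can be quantified universally. So the theory in item 3 reduces to that of the lattice. The upper bound is Rabin's interpretation of the lattice in the monadic theory of two successors [15], whose decision procedure runs in TOWER. $\square$

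We turn to closure principles. In the space of a deontic action algebra, each point is *permitted* (outside $K_P$), *forbidden* (outside $K_F$), or a *gap* (in both). For an ideal $I$, put
$$I^\perp=\{x: x\sqcap y=0\text{ for all }y\in I\}.$$

Suppose that every action is permitted by default. In the absence of negative information, the construction of extensions in [4] adds an action $x$ to $P$ when the two ideals still meet only in $0$ afterwards. This happens exactly when $x\in F^\perp$. So nothing more can be added iff $P=F^\perp$. Dually, prohibition by default leads to $F=P^\perp$. Both conditions are first-order.

**Corollary 22.** The theories of the following classes of deontic action algebras have the stated complexities.

| Algebra of actions | Closure principles | Complexity |
|---|---|---|
| atomless | $P=F^\perp$ only, or $F=P^\perp$ only | TOWER-complete |
| atomless | both | $\mathrm{AEXP}_{\mathrm{pol}}$-complete |
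| atomic | both | $\mathrm{AEXP}_{\mathrm{pol}}$-complete |
| arbitrary | both | TOWER-complete |

*Proof.* In the first row, one of the two ideals is arbitrary, so Corollary 21(3) applies.

Both principles hold iff every gap sees both the permitted and the forbidden colour. The cells of these two colours are open, and the cell of gaps is closed. If the algebra is atomless, then the two open cells carry only the flag $\mathsf b$. If it is atomic, they carry only $\mathsf a$. In either case the space is $0$-regular. The second and third rows follow from Lemma 18, Theorem 13(2) and Property 2.

In the last row, the models, together with the empty space, form a $1$-class. Let $W$ be the sum of a permitted point and a permitted Cantor set. Let $p^f$ be a core point of $L_f(W)$. By Lemma 9, $p^{\mathsf a}$ and $p^{\mathsf b}$ have the same $1$-type $u=T_1(W)$ and incomparable $2$-types.

Add a forbidden point to $W$, apply $L_{\mathsf a}$, and let $q$ be the core. It is a gap that sees both other colours, so this space is in the class. We have $\tau_1(q)\supsetneq u$, but $q$ does not see $u$. Thus $q,p^{\mathsf a},p^{\mathsf b}$ form a fork, and Theorem 14 and Property 16 apply. $\square$

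The lower bound also reaches theories in which no ideal is mentioned. Boolean rings, defined by $x^2=x$, have an elementary theory [12]. The theory of the rings in the next result is decidable [6].

**Corollary 23.** The first-order theory of commutative unital rings satisfying $x^4=x$ is TOWER-hard.

*Proof.* Given a space $X$ with one closed set $K$, consider the ring of continuous functions $X\to\mathbb F_4$ that take values in $\mathbb F_2$ on $K$. Its idempotents are the characteristic functions of the clopen sets. The equation $y^2+y=1$ is solvable in $\mathbb F_4$ and not in $\mathbb F_2$. So an idempotent $e$ vanishes on $K$ iff $e=y^2+y$ for some $y$.

Translate a sentence about one ideal accordingly, adding the hypothesis that these definitions give an I-algebra. The sentence is valid iff its translation holds in all the rings in question. Now apply Corollary 21(1). $\square$

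## 5 Final remarks

We have classified the finitely axiomatized first-order theories of deontic action algebras, and of Boolean algebras with finitely many ideals in general. For the automation proposed in [4], the classification says exactly which axioms admit an elementary procedure for arbitrary first-order queries. When they do, the procedure of Lemma 12 on diagrams of linear size is optimal up to polynomial-time reductions, provided that the axioms have an infinite model.

Decidability for one ideal is due to Ershov [8], and for several ideals to Rabin [15]. The elementary invariants of these structures were studied by Touraille [18], who worked with the Heyting algebra of definable ideals and an operator for atomless parts, and by Pal'chunov [13]. Our types are a pointwise version of such invariants, and they resemble the point types of Flum and Ziegler [10]. Building spaces from finite diagrams goes back to Pierce [14] and Hanf [11]. We do not claim the qualitative content of Sections 3.1 and 3.2 as new; we gave proofs because the bounds are needed.

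The ladder in Lemma 19 is modelled on the derivatives behind Tarski's invariants of Boolean algebras. The rapid growth caused by incomparable points is familiar from finitely generated free Heyting algebras [2]. Coding iterated sets by short formulas, and deriving lower bounds from inseparability, follows Compton and Henson [7]. The closest complexity result is Kozen's classification for algebras without ideals [12], in which only the first two cases of Theorem 20 appear. What we add is the definition of iterated sets from one ideal, the proof that forks are the only source of superlinear growth, and the resulting effective trichotomy. Work on deontic action logics has addressed other questions, such as tableau methods for finite vocabularies [5] and algebraic completeness for variants of Segerberg's system [1].

Our trichotomy concerns one fixed first-order sentence, and its constants depend on that sentence. It does not cover infinite sets of axioms, or axioms that quantify over ideals. The latter are a natural next step, since the general definition of an algebraic extension includes a minimality condition on ideals. We have also left open the complexity of computing the case of a given sentence, and the cost of queries with a bounded number of quantifier alternations.
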